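# The coefficient of ln T in competitive on-line statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Under log loss, competing for $T$ trials with a regular $n$-parameter pool of experts costs $\frac n2\ln T$, whether the data are random or chosen by an adversary. We find what becomes of this law for other losses. For real-valued predictions we compute the coefficient of $\ln T$ for every smooth pool, with arbitrary side information and no identifiability assumption, and show that iid data are asymptotically least favourable. For vector predictions under a Bregman loss, with finitely many signals or a linear pool, the coefficient is the value of a problem of periodic experimental design. Here an adversary can be stronger than chance. Among smooth proper scoring rules with three or more outcomes, log loss is the only one for which the two costs always agree. In linear regression with several responses, the order of the signals alone can multiply the regret by nearly $n/2$.

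## 1 Introduction

### 1.1 Problem

A statistician who predicts with a parametric model must pay for not knowing the parameter. When the loss is logarithmic, the price is $\frac12\ln T$ per parameter [17, 18], a fact on which the theory of minimum description length rests. Predictions are often judged by other losses, however, and one would like to know the price there too.

Vovk [25] found it for linear regression with square loss. He also indicated, by a Laplace approximation, that the Aggregating Algorithm with learning rate $\eta$ pays at most about $\frac1{2\eta}\ln T$ per parameter in an $\eta$-mixable game (Section 5.5 of [25]). Following Freund [7], he observed that in his examples an adversary does hardly more harm than a random source (Remark 2 of [25]). Two questions arise: **what is the exact price of a smooth parametric model under a general loss, and when does it cost nothing extra to give up all stochastic assumptions?**

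### 1.2 Minimax regret

At each trial $t=1,\dots,T$, Nature announces a signal $x_t\in X$, Statistician predicts $\gamma_t\in\Gamma$, and Nature announces an outcome $\omega_t\in\Omega$. A *pool* is a family of experts $f_\theta:X\to\Gamma$, $\theta\in\Theta$. For a loss function $\lambda$, the regret is

$$\mathrm{Reg}_T=\sum_{t=1}^T\lambda(\omega_t,\gamma_t)-\inf_{\theta\in\Theta}\sum_{t=1}^T\lambda(\omega_t,f_\theta(x_t)).$$

We compare

$$R_T=\inf\ \sup_{x_1,\omega_1,\dots,x_T,\omega_T}\mathrm{Reg}_T,\qquad S_T=\inf\ \sup_Q\ \mathbf E\,\mathrm{Reg}_T .$$

Both infima are over Statistician's strategies, which may depend on $T$. In $S_T$ the pairs $(x_t,\omega_t)$ are iid with an unknown finitely supported law $Q$, which need not be related to the pool. Clearly $S_T\le R_T$.

The set $\Gamma$ will be open in a Euclidean space. We call a pool *smooth* if:

- $\Theta$ is the closure of a nonempty bounded open subset of $\mathbb R^n$;
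- $f_\theta(x)$ is $C^\infty$ in $\theta$ on a fixed neighbourhood of $\Theta$, and each partial derivative is bounded there uniformly in $\theta$ and $x$;
- the predictions $f_\theta(x)$, $\theta\in\Theta$, lie in a compact subset of $\Gamma$.

The signal space $X$ is any nonempty set. The parametrization may be redundant or singular, as it is for neural networks.

### 1.3 This paper

Section 2 describes the games and prepares the tools. Section 3 states the results, and Section 4 proves them. Earlier work is reviewed in Section 5, and Section 6 says what remains open.

Throughout, $c$ and $C$ are positive constants independent of $T$, which may change from line to line. We write $A^\top$ for the transpose and $A^+$ for the pseudoinverse, put $\|y\|_A^2=y^\top Ay$, and identify symmetric matrices with quadratic forms.

## 2 Games and pools

### 2.1 Aggregating Algorithm

A set of predictions is *$\eta$-mixable* if for every finitely supported distribution $P$ on it there is $\gamma\in\Gamma$ such that

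$$\lambda(\omega,\gamma)\le-\frac1\eta\ln\int e^{-\eta\lambda(\omega,u)}P(du)\quad\text{for all }\omega. \tag{1}$$

Suppose that finitely many strategies predict in such a set and have prior weights $p_i$. The Aggregating Algorithm (AA) merges them into a strategy whose cumulative loss satisfies

$$L_T(\mathrm{AA})\le L_T(i)+\frac1\eta\ln\frac1{p_i}\quad\text{for all }i \tag{2}$$

([25], Section 2.1). If (1) is met only up to an additive error at some trials, these errors are added to the right-hand side of (2).

### 2.2 Scalar games

Let $\Gamma$ be an open interval and $\Omega$ any set. Suppose that $\lambda(\omega,\gamma)$ is convex and $C^2$ in $\gamma$, and that its derivative $\lambda'$ is bounded on compact intervals uniformly in $\omega$.

Fix $\gamma$, and take two outcomes whose losses $\lambda_1,\lambda_2$ have derivatives $s_1>0$ and $-s_2<0$ at $\gamma$. Exactly one distribution on this pair gives $\mathbf E\lambda'=0$. For that distribution,

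$$\frac{\mathbf E(\lambda')^2}{\mathbf E\lambda''}=\frac{s_1s_2}{\mathbf E\lambda''}=\frac{s_1+s_2}{\lambda_1''/s_1+\lambda_2''/s_2}. \tag{3}$$

Let $v(\gamma)$ be the supremum of (3) over all such pairs, or $0$ if there are none. We speak of a *scalar game* if $v$ is finite and continuous.

For the loss $(\omega-\gamma)^2$ with $|\omega|\le Y$, we have $v(\gamma)=2\max(Y^2-\gamma^2,0)$. For binary log loss, $v=1$. The ratio (3) is invariant under smooth changes of the variable $\gamma$, so convexity is needed in only one parametrization.

The next lemma extends the two-outcome criterion of [24, 11].

**Lemma 1** *If $v\le1/\eta$ on a compact interval $I\subset\Gamma$, then $I$ is $\eta$-mixable, and $\gamma$ in (1) can be chosen in $I$.*

**Proof** For each $\omega$, the points of $I$ that satisfy the inequality in (1) form a compact interval containing the minimizers of $\lambda(\omega,\cdot)$ on $I$. It suffices to show that any two of these intervals meet.

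Suppose that the interval for $\lambda_1$ lies strictly to the left of that for $\lambda_2$. Let $a$ be the largest minimizer of $\lambda_1$ on $I$, and $b$ the smallest minimizer of $\lambda_2$. Then $\lambda_1'>0>\lambda_2'$ on $(a,b)$. Clipping to $[a,b]$ increases neither loss, so it is enough to satisfy (1) for these two outcomes when $P$ is supported on $[a,b]$.

Put $\phi_i=e^{-\eta\lambda_i}$. By (3),

$$\Big(\ln\frac{\phi_2'}{-\phi_1'}\Big)'=\eta(s_1+s_2)-\frac{\lambda_1''}{s_1}-\frac{\lambda_2''}{s_2}\le0,$$

so $\phi_2$ is a concave function of $\phi_1$. Choose $\gamma$ with $\phi_1(\gamma)=\int\phi_1\,dP$. Jensen's inequality gives $\phi_2(\gamma)\ge\int\phi_2\,dP$. Thus $\gamma$ lies in both intervals, a contradiction. ∎

### 2.3 Bregman games

In a *Bregman game*, $\Omega\subset\mathbb R^k$ is compact, $\Gamma\subset\mathbb R^k$ is open, and, up to a term depending only on $\omega$,

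$$\lambda(\omega,\gamma)=\Psi(\gamma)-\gamma\cdot\omega .$$

Here $\Psi$ is $C^\infty$, has a positive definite Hessian $G$, and lies above its tangent planes. Hence $\gamma$ minimizes the expected loss under every distribution with mean $\nabla\Psi(\gamma)$.

We assume that each compact subset of $\Gamma$ is $\eta$-mixable for some $\eta>0$. This holds in perfectly mixable games. It also holds whenever $\Gamma$ is convex, because $e^{-\eta\lambda}$ is concave on a compact convex set for small $\eta$. Of a pool we require that the means $\nabla\Psi(f_\theta(x))$ stay in a compact subset of the interior of $\operatorname{conv}\Omega$.

Two families of examples will be used.

- The *square-loss game with $k$ responses* has $\lambda=\frac12|\omega-\gamma|^2$ and $\Gamma=\mathbb R^k$.
- A *probability game with $k+1$ outcomes* has $\Omega=\{0,e_1,\dots,e_k\}$, and $\nabla\Psi$ is a bijection of $\Gamma$ onto the open simplex. We write $\gamma(p)$ for its inverse.

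Every smooth proper scoring rule on the open simplex whose Bayes risk has a nonsingular Hessian can be written in the second form: take $\gamma_i=\lambda(0,p)-\lambda(e_i,p)$ and $\Psi=\lambda(0,p)$. Log loss and the Brier loss are examples.

### 2.4 Some results about smooth pools

We use three published facts of real algebraic geometry.

**(F1)** (Yomdin [28].) Let $P:\mathbb R^n\to\mathbb R^N$ be a polynomial map of degree at most $d$, and let $s_1\ge\dots\ge s_n\ge0$. Consider those points of a ball of radius $\rho$ at which the $i$th singular value of $DP$ is at most $s_i$ for every $i$. Their image can be covered by $C(n,N,d)\sum_{i=0}^n s_1\cdots s_i(\rho/\delta)^i$ balls of radius $\delta$.

**(F2)** (Kurdyka and Parusiński [14], Section 1.) For every semialgebraic subset of $\mathbb R^N\times\mathbb R^p$ there are a constant $M$ and a finite partition into semialgebraic sets with the following property. In each fibre of each part over $\mathbb R^p$, any two points $y,y'$ are joined by a piecewise smooth curve of length at most $M|y-y'|$.

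**(F3)** (Pollack and Roy [15].) Any $s$ polynomials of degree at most $d$ in $n$ variables realize at most $C(n,d)s^n$ sign patterns.

**Lemma 2** *Take a smooth pool with real predictions, and sets $\Theta'\subset\Theta$ and $X'\subset X$. Suppose that the gradients $\nabla_\theta f_\theta(x)$, $x\in X'$, span a space of dimension at most $r$ for every $\theta\in\Theta'$. Then, as $\delta\to0$, $\Theta'$ has a $\delta$-net of size at most $\delta^{-r-o(1)}$ for the distance $\sup_{x\in X'}|f_\theta(x)-f_{\theta'}(x)|$.*

**Proof** Fix $d\ge2$ and cover $\Theta$ by $O(\rho^{-n})$ balls of radius $\rho=\delta^{1/d}$. Regard $f$ as a map into $\ell_\infty(X')$. On each ball its Taylor polynomial $P$ of degree $d-1$ satisfies $\|f-P\|\le C\delta$ and $\|Df-DP\|\le C\delta/\rho$.

The values of $P$ lie in a subspace whose dimension is bounded in terms of $n$ and $d$. By John's theorem, the norm of this subspace is Euclidean up to a bounded factor. At points of $\Theta'$, $Df$ vanishes on a subspace of codimension at most $r$. Hence (F1) applies with $s_i=C$ for $i\le r$ and $s_i=C\delta/\rho$ for $i>r$.

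Altogether we obtain a $C\delta$-net of size $C\rho^{-n}(\rho/\delta)^r\le C\delta^{-r-n/d}$, and $d$ is arbitrary. ∎

The second lemma says that a polynomial surface can be cut into few pieces that are almost flat in many norms at once.

**Lemma 3** *Let $z(\theta)=(\theta,P(\theta))$ take values in a finite-dimensional space $Z$, where $P$ is a polynomial map of degree at most $d$. Let $L_\theta$ be the range of $Dz(\theta)$. Given $N$ Euclidean norms on $Z$ and $\varepsilon\in(0,1)$, one can partition $\mathbb R^n$ into at most $(CN/\varepsilon)^C$ pieces such that, in each of the norms,*

$$\operatorname{dist}\big(z(\theta)-z(\theta'),\,L_{\theta^*}\big)\le\varepsilon\,\|z(\theta)-z(\theta')\| \tag{4}$$

*whenever $\theta,\theta',\theta^*$ lie in the same piece. The constant $C$ depends only on $d$ and $\dim Z$.*

**Proof** Consider one norm, and make it standard by a linear map. Choose an $\varepsilon'$-net, in operator norm, of the orthogonal projections of rank $n$; it has at most $(C/\varepsilon')^C$ elements. For each element $\Pi$, consider the set of points $z(\theta)$ for which the projection onto $L_\theta$ is within $\varepsilon'$ of $\Pi$.

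These sets cover the graph of $P$. They are fibres of a single semialgebraic set, whose parameters are the linear map, the coefficients of $P$, $\Pi$ and $\varepsilon'$. Split them by (F2).

The velocity of a curve in one of the parts is tangent to the graph. Integrating it gives $|(I-\Pi)(y-y')|\le M\varepsilon'|y-y'|$ for any two points $y,y'$ of that part. So (4) holds on the part if $\varepsilon'=\varepsilon/(M+1)$.

Pull all the parts, for all $N$ norms, back to $\mathbb R^n$. We get at most $N(C/\varepsilon)^C$ sets, each described by boundedly many polynomials of bounded degree. The atoms of the Boolean algebra they generate are the required pieces, and (F3) bounds their number. ∎

## 3 Minimax regret: results

### 3.1 Scalar games

For a smooth pool in a scalar game, put

$$\kappa=\frac12\sup\sum_{i=1}^r v\big(f_\theta(x_i)\big). \tag{5}$$

The supremum is over $\theta\in\Theta$ and all lists of signals $x_1,\dots,x_r$, $0\le r\le n$, whose gradients $\nabla_\theta f_\theta(x_i)$ are linearly independent.

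**Theorem 1** *For every smooth pool in a scalar game, $R_T\le(\kappa+o(1))\ln T$. If $\kappa>0$, then*

$$R_T\sim S_T\sim\kappa\ln T .$$

Thus the phenomenon noticed by Freund and Vovk is a general law for real-valued predictions. Here are three instances for the loss $(\omega-\gamma)^2$ with $|\omega|\le Y$.

- For linear regression with $0\in\Theta$ and signals spanning $\mathbb R^n$, we recover Vovk's coefficient $nY^2$.
- Let $f$ be jointly analytic in $(\theta,x)$ on a product of connected open sets, the second of which is $X$. Let $d$ be the largest dimension spanned by the gradients. For a dense set of $\theta$, this dimension is reached on every open subset of $X$. Hence $\kappa=\frac d2\sup v(f_\theta(x))$. In particular, a tanh network with bounded weights and inputs that can output $0$ has $R_T\sim dY^2\ln T$.
- Let $Y=1$, $X=\{1,2\}$, $f_\theta(i)=\theta_i$, and $\Theta=\{\theta\in[-1,1]^2:\theta_1-\theta_2\ge1\}$. The usual bound for the AA has coefficient $2$, whereas $\kappa=3/2$.

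### 3.2 Bregman games

Fix $\theta$. An *experiment* is a pair $e=(x,q)$, where $x\in X$ and $q$ is a finitely supported distribution on $\Omega$ with mean $\nabla\Psi(f_\theta(x))$. With $D$ the Jacobian of $f_\theta(x)$ in $\theta$, set

$$J_e=D^\top G(f_\theta(x))\,D,\qquad K_e=D^\top\operatorname{Cov}(q)\,D .$$

These are the expected Hessian of the loss and the covariance of its gradient. For log loss both equal the Fisher information.

A *schedule* assigns an experiment $e(t)$ to every $t>0$ in such a way that $e(bt)=e(t)$ for some $b>1$, with finitely many switches in $[1,b]$. Put $A(t)=\int_0^tJ_{e(s)}\,ds$. Then $A(bt)=bA(t)$, and the range of $A(t)$ is constant and contains the range of every $K_{e(s)}$. Define

$$\kappa^*=\sup_{\theta\in\Theta}\ \sup_{\text{schedules}}\ \frac1{2\ln b}\int_1^b\operatorname{tr}\big(A(t)^+K_{e(t)}\big)\,dt. \tag{6}$$

This is finite, because $K_e\le CJ_e$ and $\int_1^b\operatorname{tr}(A^+dA)=\operatorname{rank}(A)\ln b$.

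**Theorem 2** *Consider a smooth pool in a Bregman game. Suppose that $X$ is finite, or that $f_\theta(x)$ is affine in $\theta$. Then*

$$R_T=(\kappa^*+o(1))\ln T .$$

*Moreover, Statistician can ensure, uniformly over data sequences, that*

$$\mathrm{Reg}_T\le\frac12\sup\sum_{t=1}^T\operatorname{tr}\big(A_t^{-1}K_{e_t}\big)+o(\ln T),\qquad A_t=I+\sum_{s\le t}J_{e_s}. \tag{7}$$

*The supremum is over $\theta$ and over experiments $e_t=(x_t,q_t)$ that use the observed signals.*

Without side information, (6) reduces to $\frac12\sup\operatorname{tr}(J^+K)$. The number of parameters is then replaced by the trace familiar from Takeuchi's information criterion [20]. With side information, Nature may profit from changing the design periodically in $\ln t$.

### 3.3 Comparisons with a stochastic Nature

**Theorem 3** *In a probability game the following are equivalent:*

1. *$R_T-S_T=o(\ln T)$ for every smooth pool with finite $X$.*
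2. *There are two outcomes, or the loss of the forecast $p$ is $-c\ln p(\omega)+c_\omega$ for constants $c>0$ and $c_\omega$.*

*When they fail, there is a one-parameter pool without side information for which $\limsup S_T/R_T<1$.*

The gap in Theorem 3 comes from adversarial outcomes. There is a second gap, which comes from the order of the signals.

**Theorem 4** *For every $n\ge2$ and $\varepsilon>0$ there are a square-loss game with $n$ responses and a linear $n$-parameter pool with the following properties for large $T$. First, $R_T\ge(\frac n4-\varepsilon)\ln T$. Second, the strategy of Theorem 2 has expected regret at most $(\frac12+\varepsilon)\ln T$ whenever the signals are exchangeable, however the outcomes are chosen.*

### 3.4 Limits of the local formula

Theorem 2 says that a curved pool is no harder than its tangent spaces. Its hypothesis cannot simply be dropped.

**Theorem 5** *There is an absolute constant $c>0$ with the following property. For every $\varepsilon\in(0,\frac12]$ there are a square-loss game with three responses and a smooth one-parameter pool, cubic in $\theta$ and with infinite $X$, such that*

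$$\kappa^*\le4\varepsilon^2,\qquad\liminf_{T\to\infty}\frac{R_T}{\ln T}\ge\frac c{\ln(1/\varepsilon)} .$$

## 4 Minimax regret: proofs

### 4.1 Upper bounds I: Proof of Theorem 1

The strategy is a tree of Aggregating Algorithms. Experts that agree on the signals with large $v$ can be merged with a large learning rate.

**Reduction to one cell.** Fix $\alpha>0$ and a compact interval $I\subset\Gamma$ containing all predictions of the pool. Split $\Theta$ into finitely many small sets. Make them so small that, for each set and each $x$, $v$ varies by at most $\alpha$ on the closed interval $I_x$ spanned by the predictions $f_\theta(x)$.

For one such set, let $w(x)$ be the least positive multiple of $\alpha$ with $v\le w(x)$ on $I_x$. Put $X_j=\{x:w(x)\ge j\alpha\}$, so that

$$X=X_1\supset\dots\supset X_h\supset X_{h+1}=\emptyset,\qquad X_h\ne\emptyset.$$

Split the set further according to the values of

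$$r_j=\dim\operatorname{span}\{\nabla_\theta f_\theta(x):x\in X_j\},\qquad j=1,\dots,h.$$

The resulting partition does not depend on $T$. By Lemma 1 and (2), it suffices to compete with one cell $\Theta'$ using predictions in $I$.

Take $\theta\in\Theta'$. Choose a basis among the gradients for $X_h$, extend it to a basis for $X_{h-1}$, and so on. Exactly $r_j$ of the chosen signals lie in $X_j$, and $w(x)\le v(f_\theta(x))+2\alpha$. Therefore

$$\alpha\sum_{j=1}^hr_j=\sum_iw(x_i)\le2\kappa+2n\alpha. \tag{8}$$

**The tree.** Let $d_j$ be the uniform distance between experts on $X_j$, and let $\delta=T^{-1/2}$. For $1\le j\le h$, Lemma 2 gives a $\delta$-net $N_j\subset\Theta'$ for $d_j$ with $|N_j|\le T^{r_j/2+o(1)}$. Let $N_0\subset\Theta'$ be a $1/T$-net for $d_1$, of size $O(T^n)$.

Level $j$ of the tree is $N_j$, and the root has level $h+1$. For $j\le h$, the parent of a node of level $j-1$ is a point of $N_j$ within $d_j$-distance $\delta$ of it. Delete the nodes that have no descendant at level $0$.

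For each level $j\le h$, pick one leaf below each node and take the uniform distribution on the picked leaves. The average of these $h+1$ distributions is our prior. It gives each node of level $j$ mass at least $1/((h+1)|N_j|)$.

**The predictions.** Each leaf predicts as its expert does. A node of level $j\ge1$ applies the AA to its children, with learning rate $1/(j\alpha)$ and initial weights proportional to their masses. It always predicts within the convex hull of its children's predictions, as follows.

- If $x_t\notin X_j$, then $v\le j\alpha$ on $I_{x_t}$, and Lemma 1 supplies a prediction satisfying (1).
- If $x_t\in X_j$, the predictions of all leaves below the node lie in an interval of length $2j\delta$, since $d_j\le d_i$ for $i\le j$. The node predicts the weighted mean. By convexity and Hoeffding's lemma, (1) holds with error $O(\delta^2)=O(1/T)$.

Fix a leaf, and let $e^{-\ell_j}$ be the mass of its ancestor at level $j$, so that $\ell_{h+1}=0$. Apply (2) along the path to this leaf. The root's loss exceeds the leaf's by at most

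$$\sum_{j=1}^{h+1}j\alpha(\ell_{j-1}-\ell_j)+O(1)=\alpha\sum_{j=0}^h\ell_j+O(1)\le\Big(n\alpha+\frac\alpha2\sum_{j=1}^hr_j+o(1)\Big)\ln T .$$

Every expert in $\Theta'$ has cumulative loss within $O(1)$ of that of some leaf. By (8), the regret is at most $(\kappa+2n\alpha+o(1))\ln T$, and $\alpha$ is arbitrary. ∎

### 4.2 Lower bounds I: Proof of Theorem 1, concluded

Let $\kappa>0$. Choose $\theta$, signals $x^1,\dots,x^r$ with independent gradients, and a pair of outcomes for each signal. Choose them so that the ratios (3) at $f_\theta(x^i)$, say $v_i$, have sum close to $2\kappa$. By continuity we may take $\theta$ in the interior of $\Theta$. The vectors $(f_{\theta'}(x^i))_{i\le r}$, $\theta'\in\Theta$, then fill a neighbourhood of $(f_\theta(x^i))_{i\le r}$.

For the $i$th pair, let

$$h_i(\pi)=\inf_\gamma\big(\pi\lambda_1(\gamma)+(1-\pi)\lambda_2(\gamma)\big),\qquad\pi_i^0=\frac{s_2}{s_1+s_2}.$$

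Near $\pi_i^0$, the implicit function theorem gives a $C^1$ minimizer, equal to $f_\theta(x^i)$ at $\pi_i^0$. Differentiation and (3) give

$$-h_i''(\pi_i^0)=\frac{(s_1+s_2)^2}{\mathbf E\lambda''}=\frac{v_i}{\pi_i^0(1-\pi_i^0)} .$$

Nature draws independent $\pi_i$ from smooth priors with finite Fisher information, supported on short intervals about $\pi_i^0$. At each trial she picks $i$ uniformly, shows $x^i$, and chooses the first outcome of the pair with probability $\pi_i$. If the intervals are short enough, some expert attains the minimum $h_i(\pi_i)$ for all $i$ simultaneously.

Let $\hat\pi_i$ be the posterior mean of $\pi_i$ before trial $t$. On signal $x^i$, Statistician's conditional expected loss is at least $h_i(\hat\pi_i)$. Her expected excess loss at that trial is therefore at least

$$\frac1r\sum_i\mathbf E\big(h_i(\hat\pi_i)-h_i(\pi_i)\big)\ge\frac1{2r}\sum_i\min|h_i''|\ \mathbf E(\hat\pi_i-\pi_i)^2 .$$

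The van Trees inequality [9] bounds the Bayes mean squared error below by the reciprocal of the sum of the expected Fisher information of the data and that of the prior. Here it gives

$$\mathbf E(\hat\pi_i-\pi_i)^2\ge\Big(\frac tr\max\frac1{\pi(1-\pi)}+C\Big)^{-1}.$$

The minimum and maximum are over the $i$th interval. Summing over $t$, and then shrinking the intervals, we get $\liminf S_T/\ln T\ge\frac12\sum_iv_i$. ∎

### 4.3 Upper bounds II: Proof of Theorem 2

**From (7) to $\kappa^*$.** Any finite list of experiments can be closed into a schedule. Choose $C_0>0$ with $J_e\le C_0I$ for all $\theta$ and $e$, and put $b=1+C_0T$. Use $e_t$ on the interval $(1+C_0(t-1),\,1+C_0t]$, and extend by periodicity. Then $A(1)=\frac1T\sum_tJ_{e_t}\le C_0I$, so $A(\cdot)\le C_0A_t$ on the $t$th interval. Since the range of $K_{e_t}$ lies in that of $A(\cdot)$, it follows that

$$\sum_t\operatorname{tr}(A_t^{-1}K_{e_t})\le\int_1^b\operatorname{tr}\big(A(s)^+K_{e(s)}\big)\,ds\le2\kappa^*\ln(1+C_0T).$$

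It remains to prove (7). We treat finite $X$ first.

**Flat pieces.** Fix $\alpha\in(0,1)$, and put $\rho=T^{-\alpha}$ and $\varepsilon=(\ln T)^{-2}$. Cover $\Theta$ by $O(\rho^{-n})$ balls of radius $\rho$. On each ball replace $f$ by its Taylor polynomial $P$ of degree $\lceil2/\alpha\rceil$. This changes values and Jacobians by $O(T^{-2})$, and hence cumulative losses by $o(1)$.

Let $Z=\mathbb R^n\times(\mathbb R^k)^X$ and $z(\theta)=(\theta,(P_\theta(x))_{x\in X})$. Write $M_x$ for the projection onto the block indexed by $x$. Consider all norms $\|y\|_a^2=\sum_ia_i|y_i|^2$ in which the weight $a_i$ of each block is a power of $2$ in $[1,2T]$. For these norms Lemma 3 cuts the ball into $(\ln T)^{O(1)}$ pieces.

We construct one strategy for each piece. All of them will predict in a fixed compact subset of $\Gamma$. By (2), merging them costs $C\alpha\ln T+o(\ln T)$, with $C$ independent of $\alpha$.

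Intersect a piece with $\Theta$ and with its ball, and fix a point $\theta^*$ of the intersection. Let $U$ be the closure of the image of this intersection under $z$. Put $E=Dz(\theta^*)$, let $L$ be the range of $E$, and set

$$G_x=G(f_{\theta^*}(x)),\qquad W_t=\rho^{-1}I+\sum_{s\le t}M_{x_s}^\top G_{x_s}M_{x_s}.$$

For $y\in\operatorname{conv}U$, the point $M_xy$ is within $O(\rho)$ of $f_{\theta^*}(x)$. Hence $G(M_xy)\ge(1-C_1\rho)G_x$ for some $C_1$.

Give the first block weight $\rho^{-1}$, and give block $x$ weight $\rho^{-1}+\#\{s\le t:x_s=x\}$. Rounding down to powers of $2$ yields a weight vector $a(t)$. It takes $O(\ln T)$ values during the game, and

$$cW_t\le\|\cdot\|_{a(t-1)}^2\le CW_{t-1}. \tag{9}$$

**The strategy.** It keeps a point $\zeta\in\operatorname{conv}U$ and a matrix $B$, initially $z(\theta^*)$ and $\rho^{-1}I$. Trial $t$ has three steps.

*Step 1.* This step is performed only if $a=a(t-1)$ has not been used before. Let $u$ be a point of $U$ nearest to $\zeta$ in $\|\cdot\|_B$, and form

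$$Q(y)=(1-C_2\varepsilon)\|y-\zeta\|_B^2+\varepsilon^{-1}\operatorname{dist}_a(y-u,L)^2 .$$

Replace $B$ by the quadratic part of $Q$, and replace $\zeta$ by the minimizer of $Q$ on $\operatorname{conv}U$. The constant $C_2$ is chosen below.

*Step 2.* Read $x=x_t$ and add $(1-C_1\rho)M_x^\top G_xM_x$ to $B$. Put

$$\hat\gamma=M_x\zeta,\quad\hat p=\nabla\Psi(\hat\gamma),\quad V_t=M_xB^{-1}M_x^\top,\quad g(\omega)=\tfrac12\|\omega-\hat p\|_{V_t}^2 .$$

Let $\phi(p)$ be the largest expectation of $g$ under a distribution on $\Omega$ with mean $p$. This function is concave. Take a supergradient $h$ of $\phi$ at $\hat p$, and predict $\gamma_t=\hat\gamma+h$.

*Step 3.* Read $\omega_t$. Replace $\zeta$ by the projection, in $\|\cdot\|_B$, of $\zeta+B^{-1}M_x^\top(\omega_t-\hat p)$ onto $\operatorname{conv}U$.

**Size of $B$.** Step 1 occurs $O(\ln T)$ times, so the product of all its factors $1-C_2\varepsilon$ is $1-o(1)$. By (9), after Step 2 we have

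$$B\ge(1-o(1))\Big(W_t+c\,\varepsilon^{-1}\operatorname{dist}_{W_t}(\cdot,L)^2\Big).$$

Decomposing $Z$ into $L$ and its $W_t$-orthogonal complement, we obtain

$$B^{-1}\le(1+o(1))\,E(E^\top W_tE)^{-1}E^\top+C\varepsilon W_t^{-1}. \tag{10}$$

Also $B\ge W_t/2$ for large $T$. Thus $\operatorname{tr}V_t=O(\rho)$, and

$$\sum_t\operatorname{tr}V_t\le2\sum_t\operatorname{tr}\big(M_{x_t}W_t^{-1}M_{x_t}^\top\big)\le C\ln\frac{\det W_T}{\det W_0}=O(\ln T). \tag{11}$$

**The potential.** Fix $y\in U$ and consider $\Phi=\frac12\|y-\zeta\|_B^2$, which is initially $O(\rho)$.

In Step 1 we have $\|y-u\|_B\le2\|y-\zeta\|_B$ and $B\ge W_{t-1}/2$. By (4) and (9), a suitable $C_2$ therefore gives

$$\varepsilon^{-1}\operatorname{dist}_a(y-u,L)^2\le\varepsilon\|y-u\|_a^2\le C_2\varepsilon\|y-\zeta\|_B^2 .$$

Hence $Q(y)\le2\Phi$. The new $\zeta$ minimizes the nonnegative quadratic $Q$ on a convex set containing $y$, so the new $2\Phi$ is at most $Q(y)$. Thus Step 1 does not increase $\Phi$.

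For Steps 2 and 3, the lower bound on the Hessian gives

$$\lambda(\omega_t,\hat\gamma)-\lambda(\omega_t,M_xy)\le(\hat p-\omega_t)\cdot M_x(\zeta-y)-\tfrac12(1-C_1\rho)\|M_x(\zeta-y)\|_{G_x}^2 .$$

The last term cancels the increase of $\Phi$ in Step 2. Expanding the square in Step 3, and using that projection does not increase the distance to $y$, we get

$$\lambda(\omega_t,\hat\gamma)-\lambda(\omega_t,M_xy)\le\Phi_{\text{before}}-\Phi_{\text{after}}+g(\omega_t). \tag{12}$$

**The correction $h$.** We have $0\le\phi\le C\operatorname{tr}V_t$. By concavity, $\phi$ has Lipschitz constant $C\operatorname{tr}V_t$ on a fixed compact subset of the interior of $\operatorname{conv}\Omega$. In particular $|h|\le C\operatorname{tr}V_t=O(\rho)$.

Since $g(\omega)\le\phi(\hat p)+h\cdot(\omega-\hat p)$, Taylor's formula gives

$$\lambda(\omega_t,\gamma_t)-\lambda(\omega_t,\hat\gamma)=h\cdot(\hat p-\omega_t)+O(|h|^2)\le\phi(\hat p)-g(\omega_t)+C\rho\operatorname{tr}V_t. \tag{13}$$

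The point $\hat p$ is within $O(\rho)$ of $\nabla\Psi(f_{\theta^*}(x))$. Hence

$$\phi(\hat p)\le\tfrac12\sup_q\operatorname{tr}(V_t\operatorname{Cov}q)+C\rho\operatorname{tr}V_t,$$

where $(x,q)$ runs over the experiments at $\theta^*$. Add (12) and (13), sum over $t$, and use (11). The regret with respect to $y$ is at most

$$\tfrac12\sum_t\sup_q\operatorname{tr}(V_t\operatorname{Cov}q)+o(1).$$

Finally, $M_xE=Df_{\theta^*}(x)+O(T^{-2})$ and $E^\top E\ge I$. Therefore $E^\top W_tE\ge A_t$ for large $T$, with $A_t$ computed at $\theta^*$. Substituting (10) and using (11) gives the right-hand side of (7). Letting $\alpha\to0$ slowly makes the cost of merging $o(\ln T)$.

**Affine pools.** Take $Z=L=\mathbb R^n$ and $z(\theta)=\theta$, use whole balls as pieces, and omit Step 1. Let $M_x$ be the Jacobian of $f_\theta(x)$, and read the predictions $M_x\zeta$ and $M_xy$ as $f_\zeta(x)$ and $f_y(x)$. Then (10)–(13) hold as before, for any $X$. ∎

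### 4.4 Lower bounds II: Proof of Theorem 2, concluded

Fix $\theta^*$ and a schedule whose value in (6) is $\kappa_0$. At integer times write $e(t)=(x_t,q_t)$, and let $J_t,K_t,D_t$ be the corresponding matrices at $\theta^*$. Only finitely many experiments occur. Periodicity gives

$$\|A(t)^+\|\le\frac Ct,\qquad\sum_{s\le t}J_s=A(t)+O(1+\ln t),\qquad\sum_{t\le T}\operatorname{tr}(A(t)^+K_t)=2\kappa_0\ln T+O(1). \tag{14}$$

Let $\alpha>0$ be small. Below, $C$ does not depend on $\alpha$, although $O(1)$ may. Choose a ball with centre $\theta_0$ and radius $2r$ that lies in $\Theta$ and within distance $\alpha$ of $\theta^*$.

Nature keeps a point $\theta_{t-1}$ in this ball. She shows $x_t$ and draws $\omega_t$ with mean $p_t=\nabla\Psi(f_{\theta_{t-1}}(x_t))$, from a distribution within $C\alpha$ of $q_t$ in total variation. Such a distribution exists because the mean of $q_t$ is interior to $\operatorname{conv}\Omega$: mix $q_t$ with a suitable finitely supported distribution of weight $C\alpha$. With $\xi_t=\omega_t-p_t$, she then sets

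$$\theta_t=\theta_{t-1}+\Delta_t,\qquad\Delta_t=\chi_t\,A(t)^+D_t^\top\xi_t .$$

Here $\chi_t=1$ if $t\ge t_0$ and $|\theta_{t-1}-\theta_0|\le r$, and $\chi_t=0$ otherwise. The sequence $\theta_t$ is a martingale with $|\Delta_t|\le C/t$. For large $t_0$ it stays in the ball, and Chebyshev's inequality gives $\mathbf P(\chi_t=0)\le\alpha$ for $t\ge t_0$.

Statistician's conditional expected loss is at least that of $f_{\theta_{t-1}}(x_t)$. Comparing her with the expert $\theta_T$ and expanding $\Psi$, we find

$$\mathbf E\,\mathrm{Reg}_T\ge\sum_t\mathbf E\,\xi_t\cdot f_{\theta_T}(x_t)-\frac12\sum_t\mathbf E\|\theta_T-\theta_{t-1}\|^2_{J_t+C\alpha I}. \tag{15}$$

By orthogonality of the increments and (14), the second sum equals

$$\sum_s\mathbf E\,\Delta_s^\top\Big(\sum_{t\le s}J_t+C\alpha sI\Big)\Delta_s\le(2\kappa_0+C\alpha)\ln T+O(1).$$

In the first sum write $f_\theta(x)=Df_{\theta^*}(x)\,\theta+\psi_x(\theta)$, where $\psi_x$ is $C\alpha$-Lipschitz on the ball. The linear part contributes

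$$\sum_t\mathbf E\,\xi_t\cdot D_t\Delta_t\ge(2\kappa_0-C\alpha)\ln T-O(1).$$

For the remainder, group together the trials with $2^j\le t<2^{j+1}$ and $x_t=x$. One group contributes

$$\mathbf E\Big[\Big(\sum\xi_t\Big)\cdot\big(\psi_x(\theta_T)-\psi_x(\theta_{2^j-1})\big)\Big].$$

By the Cauchy–Schwarz inequality, its absolute value is at most $C2^{j/2}\cdot\alpha2^{-j/2}=C\alpha$. There are at most $C\ln T$ groups. So (15) is at least $(\kappa_0-C\alpha)\ln T-O(1)$, which proves the lower bound. ∎

### 4.5 Proof of Theorem 3

In a probability game $S_T\ge0$, since Nature may draw the outcomes according to one expert's forecasts.

**2 implies 1.** A probability game with two outcomes is a scalar game with $v=p(1-p)/\Psi''$, so Theorem 1 applies.

For $c$ times log loss we have $K_e=cJ_e$. Hence $\kappa^*\le cd/2$, where $d$ is the largest rank of the map $\theta\mapsto(f_\theta(x))_{x\in X}$. The matching lower bound is classical [17, 4]. Draw $\theta$ uniformly from a small $d$-dimensional disc in $\Theta$ on which this map is bi-Lipschitz. Use uniform signals, and draw the outcomes from expert $\theta$. The expected regret is at least $c$ times the mutual information between $\theta$ and the data. This information is at least $\frac d2\ln T-O(1)$, because the empirical frequencies determine $\theta$ with mean squared error $O(1/T)$.

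**A property of log loss.** Now let $k\ge2$. Put $H(p)=D\gamma(p)=G^{-1}$ and $\Sigma(p)=\operatorname{diag}p-pp^\top$. For log loss, $H=\Sigma^{-1}$.

Suppose that $\Sigma H=c(p)I$ everywhere. Then $d\gamma_i=c\,d\gamma_i^{\log}$, and so $dc\wedge d\gamma_i^{\log}=0$ for every $i$. These $k\ge2$ forms $d\gamma_i^{\log}$ are independent, so $c$ is constant. Since $d\Psi=p\cdot d\gamma$, the loss has the form in statement 2.

Thus, if statement 2 fails, there are a point $p_0$ and a vector $w$ that is not an eigenvector of $\Sigma H$ at $p_0$. At this point put

$$J=w^\top Hw,\qquad K=w^\top H\Sigma Hw,\qquad F=w^\top\Sigma^{-1}w .$$

The Cauchy–Schwarz inequality is strict here: $J^2<KF$.

Take the pool $\gamma(p_0+\theta w)$, $|\theta|\le\rho$, with a single signal. By Theorem 2, $\liminf R_T/\ln T\ge K/(2J)$. We show that

$$\limsup\frac{S_T}{\ln T}\le\frac J{2F}+C\rho, \tag{16}$$

which proves the theorem when $\rho$ is small.

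**Proof of (16).** Let $\mathcal B$ be a closed ball in the open simplex whose interior contains the segment $\{p_0+\theta w:|\theta|\le\rho\}$. Let $q$ be the true mean of the outcomes, $\Delta$ its distance from the segment, and $\bar p_t$ the mean of the first $t$ outcomes. We merge two strategies, at a cost of $O(1)$.

The first is given by Theorem 2 and has regret at most $C\ln T$ against the larger pool $\gamma(\mathcal B)$. The cumulative loss of $\gamma(p)$ has gradient $TH(p)(p-\bar p_T)$ in $p$. Starting from the best point of the segment, move a small fixed fraction of the way towards $\bar p_T$. We stay in $\mathcal B$, and the loss decreases by at least $cT$ times the squared distance from $\bar p_T$ to the segment. By Jensen's inequality, the expected regret against the segment is at most $C\ln T-cT\Delta^2$. For large $T$ this is negative whenever $T\Delta^2\ge(\ln T)^2$.

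The second strategy handles the case $T\Delta^2<(\ln T)^2$, in which $q\in\mathcal B$ for large $T$. It starts with $\gamma(p_0)$. After $t\le T/(\ln T)^2$ observations it predicts $\gamma(p_0+\hat\theta w)$, where $\hat\theta$ is $w^\top\Sigma^{-1}(\bar p_t-p_0)/F$ clipped to $[-\rho,\rho]$.

Before clipping, this estimator has variance at most $(1+C\rho)/(Ft)$, and bias $O(\Delta)$ for the point of the segment nearest to $q$. The expected excess loss over $\gamma(q)$ is therefore at most $(J/(2F)+C\rho)/t+O(\Delta^2)$. These terms sum to at most $(J/(2F)+C\rho)\ln T+O(1)$.

At later trials the strategy uses the projection of $\bar p_t$ onto $\mathcal B$. This costs $O(1/t)$ per trial, and $O(\ln\ln T)$ in all.

Finally, for every $p\in\mathcal B$, the cumulative loss of $\gamma(q)$ exceeds that of $\gamma(p)$ by at most

$$T\big(C|p-q|\,|\bar p_T-q|-c|p-q|^2\big)\le CT|\bar p_T-q|^2,$$

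whose expectation is $O(1)$. This proves (16). ∎

### 4.6 Proof of Theorem 4

Index signals, parameters and responses by $\mathbb Z/n\mathbb Z$. Let $b$ be large and $\sigma$ small. Put $a_0=1$ and $a_l=b^{l/n-1/2}$ for $0<l<n$, so that $a_la_{-l}=1$ for every $l$.

Response $0$ ranges over $[-1,1]$, and each of the others over $[-\sigma,\sigma]$. Coordinate $l$ of $f_\theta(x)$ is $\sqrt{a_l}\,\theta_{x+l}$, and $\Theta$ is a sufficiently small cube about $0$. The matrix $J_x$ of signal $x$ is diagonal, with $i$th entry $a_{i-x}$.

**Exchangeable signals.** For every experiment with signal $x$,

$$\operatorname{tr}(A_t^{-1}K_e)\le\frac1{(A_t)_{xx}}+\sigma^2\operatorname{tr}(A_t^{-1}J_x).$$

Let $n_x$ count the occurrences of $x$ in the first $t$ trials. For those $x$ that occur, put $s_x=n_x/\sum_yn_ya_{x-y}$. By exchangeability, the right-hand side at $x=x_t$ has expectation at most $\mathbf E(\sum_xs_x+n\sigma^2)/t$.

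The numbers $m_{xy}=n_ya_{x-y}/n_x$ satisfy $m_{xy}m_{yx}=1$. Hence

$$\sum_xs_x=\sum_{x,y}s_x^2m_{xy}\ge\sum_{x,y}s_xs_y=\Big(\sum_xs_x\Big)^2 .$$

So $\sum_xs_x\le1$, and (7) bounds the expected regret by $\frac12(1+n\sigma^2+o(1))\ln T$.

**A periodic order.** Take $\theta=0$. Let response $0$ be a fair sign and let the other responses be $0$. For each integer $j$, use signal $x\equiv j$ on $(b^{(j-1)/n},b^{j/n}]$.

At the start of this interval, for large $b$,

$$A_{xx}\le\sum_{l\ge1}a_{l\bmod n}\,b^{(j-l)/n}\le2n\,b^{j/n-1/2}.$$

At its end, $A_{xx}\ge b^{j/n}/2$. The interval therefore contributes $\int dA_{xx}/A_{xx}\ge\frac12\ln b-\ln(4n)$ to the integral in (6). A period contains $n$ such intervals, so

$$\kappa^*\ge\frac n4-\frac{n\ln(4n)}{2\ln b}.$$

It remains to apply Theorem 2. ∎

### 4.7 Proof of Theorem 5

Let $\Omega=[-\varepsilon,\varepsilon]^2\times[-1,1]$, $\Theta=[-1,1]$ and $X=[-1,1]\times(0,1]$. With $\beta=\varepsilon/20$, put

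$$f_\theta(y,r)=\beta r^3\,F\Big(\frac{\theta-y}r\Big),\qquad F(u)=(u^2,\ u^3-u,\ \varepsilon u).$$

This is a cubic in $\theta$ with bounded coefficients, and its values lie in $\frac12\Omega$. The tangents of the curve $F$ are almost orthogonal to the noisy third axis, while the chord from $F(-1)$ to $F(1)$ is parallel to it.

Write $F'(u)=(d_1,d_2,\varepsilon)$. Then $d_1^2+d_2^2=9u^4-2u^2+1\ge8/9$, and

$$\frac{K_e}{J_e}\le\frac{\varepsilon^2(|d_1|+|d_2|+1)^2}{d_1^2+d_2^2}\le7\varepsilon^2 .$$

Hence $\kappa^*\le4\varepsilon^2$.

For the lower bound put $s=\varepsilon^2$. Nature draws independent fair signs $\sigma_j$ and sets $\theta=\sum_{j\ge1}\sigma_js^j$. Phase $j$ lasts $\lceil(\beta\varepsilon s^{3j})^{-2}\rceil$ trials and uses the signal $(\sum_{i<j}\sigma_is^i,\ s^j)$. Each outcome is a vertex of $\Omega$, with independent coordinates and mean $f_\theta(x_t)$. If two such means differ by $(\delta_1,\delta_2,\delta_3)$, the Kullback–Leibler divergence between the laws is at most

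$$\tfrac43\big(\varepsilon^{-2}\delta_1^2+\varepsilon^{-2}\delta_2^2+\delta_3^2\big).$$

Fix all signs except $\sigma_j$, and flip $\sigma_j$. The signals of phases $1,\dots,j$ do not change. The value of $F$ changes by $(O(s),O(s),\pm2\varepsilon)$ in phase $j$, and by $O(s^{j-i})$ in phase $i<j$. The divergence between the two laws of the first $j$ phases is therefore at most

$$C+C\sum_{i<j}s^{2(j-i-1)}\le C,$$

with absolute constants.

Two laws with divergence at most $C$ have overlap $\int\min(dP,dP')\ge\frac12e^{-C}$ ([22], Lemma 2.6). In phase $j$ the two means are at least $2\beta\varepsilon s^{3j}$ apart. Thus at each trial of this phase, Statistician's expected excess loss $\frac12\mathbf E|\gamma_t-f_\theta(x_t)|^2$ is at least $c(\beta\varepsilon s^{3j})^2$.

Every complete phase contributes at least an absolute constant, and no trial contributes a negative amount. By trial $T$ there are $(1+o(1))\ln T/(12\ln(1/\varepsilon))$ complete phases. ∎

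## 5 Review of literature

### 5.1 Exact coefficients

For log loss, the coefficient $n/2$ and its refinements are due to Rissanen [17, 18], Clarke and Barron [4], and many others. Recent work treats unbounded parameters [29] and misspecified sources [23].

For other losses, Haussler, Kivinen and Warmuth [11] found the sharp coefficient of $\ln N$ for $N$ arbitrary experts; with two outcomes it is $\sup v$. Sharp results for parametric pools have mostly concerned particular pools:

- biased coins (Freund [7]);
- linear regression (Vovk [25]; Bartlett et al [2]);
- constant predictions under quadratic losses (Takimoto and Warmuth [21]; Koolen, Malek and Bartlett [13]).

The closest predecessor of this paper is Yamanishi [26, 27]. He proved upper bounds with leading term $\frac n{2\eta}\ln T$ for general losses and parametric pools, and matching lower bounds under further conditions. Formulas (5) and (6) also give the answer when that coefficient is too large.

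Rakhlin and Sridharan [16] obtain rates for far more general pools, without exact constants. For constant forecasts and arbitrary proper losses, [30] attains the minimax regret up to a factor of the number of outcomes times $\ln T$.

### 5.2 Sources of the methods

Exponential weights on several levels of nets appear in Cesa-Bianchi and Lugosi [3] and in Gaillard and Gerchinovitz [8]. Their levels correspond to accuracies; the levels of Subsection 4.1 correspond to sets of signals.

Step 3 of Subsection 4.3 is an on-line Newton update [12], and the correction in Step 2 is in the spirit of Forster's last-step minimax prediction [6]. Step 1 resembles the pseudo-observations of constrained Kalman filtering. It is Lemma 3 that makes this step valid for a singular pool and a degenerate design.

The self-reinforcing Nature of Subsection 4.4 generalizes the strategy that Abernethy et al [1] used for the quadratic game. Enlarging a model in order to profit from data that do not fit it, as in Subsection 4.5, goes back at least to Takeuchi and Barron [19].

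Van Erven, Reid and Williamson [5] expressed the mixability constant through an extreme eigenvalue of the matrix $\Sigma H$. A ratio of the type $K/J$ appears in Grünwald and de Rooij's analysis of plug-in codes [10], where it describes the behaviour of one particular strategy.

## 6 Discussion

For real-valued predictions, dropping all stochastic assumptions is free to first order, for every smooth pool. For probability forecasts with three or more outcomes, this is a privilege of log loss. For other losses the learning rate and the number of parameters do not determine the price of a model, and Nature's best design need not be stationary.

All the results concern the leading term, and the strategies are not meant to be computationally efficient. Two problems are left open. One is to find $S_T$ for general Bregman games; we have only separated it from $R_T$. The other is to find $R_T$ for curved vector pools with infinitely many signals, where Theorem 5 shows that formula (6) can fail.
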